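\documentclass{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{conj}[defi]{Conjecture}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\NNZ}{\mathbb{N}_0}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ve}{\varepsilon}
\newcommand{\minvdeg}{\mu\mathrm{vd}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\vdeg}{vd}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cs}{cs}

\begin{document}

\title{On parity clauses above the matching bound:\\
  a randomised $2^k$ algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider \emph{linear clause-sets}, conjunctive normal forms whose
  literals are linear equations over $\FF_2$. Let $\nu(F)$ be the largest
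  number of clauses of $F$ from which linearly independent equations can be
  selected, one from each. That many clauses can always be satisfied together.
  Our main result is a randomised algorithm, with one-sided error and
  polynomial space, which decides in time $2^k \poly(N)$ whether $\nu(F)+k$
  clauses can be satisfied, where $N$ is the input length. So the
  fixed-parameter tractability of satisfiability in the maximal deficiency
  extends, with randomisation, from boolean to linear clause-sets. We obtain
  randomised $2^k \poly(N)$ algorithms also for boolean MaxSAT above the
  matching number, for Max-Cut above a spanning tree, and for nowhere-zero
  $4$-flows in graphs having two spanning trees with at most $k$ common edges.
  The proof rests on a determinant formula, in characteristic $2$, for the sum
  over $\{0,1\}^d$ of a product of $d+k$ affine forms. The splitting method of
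  the boolean theory cannot yield the result. There are minimally
  unsatisfiable linear clause-sets of deficiency $1$, with an arbitrarily
  large number $n$ of variables, such that in every coordinate system every
  variable occurs in more than $n/6$ clauses, and every refutation by
  splitting on parities has at least $2^{n/6}$ leaves.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study whether the theory of deficiency survives the addition of parities to
conjunctive normal forms. The deficiency $\delta(F)$ of a boolean clause-set
$F$ is the number of clauses minus the number of variables, and the maximal
deficiency $\delta^*(F)$ is the largest deficiency of a subset of $F$. If
$\delta^*(F) = 0$, then every clause can be given a variable of its own, and
$F$ is satisfiable. Minimally unsatisfiable clause-sets have
$\delta(F) = \delta^*(F) \ge 1$ (\cite{AL}). The parameter owes its importance
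to the fact that it measures the difficulty of $F$. Satisfiability is
decidable in polynomial time for bounded $\delta^*(F)$ (\cite{Ku00,FKS}), and
in fact in time $2^{\delta^*(F)}$ times a polynomial (\cite{Sz}).

Our starting point is the degree bound of Kullmann and Zhao
(\cite{KZ,KZlong}). They show that a minimally unsatisfiable clause-set of
deficiency $k$, if it has variables at all, has one which occurs at most
$k + 1 + \log_2 k$ times. Splitting on such a variable changes only a few
clauses, and this makes induction on the deficiency possible. One may ask
whether small deficiency is easy only because of such local structure. We show
that it is not: with parities the local structure disappears completely, while
the tractability remains.

In a \emph{linear clause-set} the literals are linear equations over $\FF_2$.
The assignments falsifying a clause now form an arbitrary affine subspace
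instead of a subcube, and minimally unsatisfiable linear clause-sets
correspond to irredundant covers of $\FF_2^n$ by affine subspaces. In the
deficiency, the number of variables is replaced by the rank of the equations.
Matchings are replaced by selections of linearly independent equations from
distinct clauses. The largest size of such a selection is the \emph{matching
rank} $\nu(F)$, and $F$ has exactly $\nu(F) + \delta^*(F)$ clauses. Our main
result (Theorem \ref{thm:main}) is a randomised algorithm which, for every
linear clause-set $F$ of length $N$ and every $k$, decides in time
\[
  2^k \cdot \poly(N)
\]
whether some assignment satisfies at least $\nu(F) + k$ clauses. There is no
restriction on the number of clauses, on their lengths, or on the lengths of
the equations. The choice $k = \delta^*(F)$ gives satisfiability. On the other
hand, already at deficiency $1$ the minimum variable degree can be linear in
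the number of variables, and every splitting tree can be of exponential size
(Theorem \ref{thm:degree}).

\paragraph{Related work}

Linear clauses and splitting on parities were studied by Itsykson and Sokolov
\cite{IS}, and algorithms for avoiding a union of subspaces by Arvind and
Guruswami \cite{AG}. For irredundant covers by affine subspaces see
\cite{Szegedy,Filmus}. We know of no earlier polynomial-time algorithm,
randomised or not, for general linear clause-sets even of maximal deficiency
$1$. By Seymour \cite{Sey}, this case contains the problem of deciding whether
a digraph has an even cycle. The deterministic algorithms for that problem by
Robertson, Seymour and Thomas \cite{RST} and McCuaig \cite{McC} rest on a deep
structure theorem.

Two special cases of our optimisation problem were known to be fixed-parameter
tractable. For boolean clause-sets this is due to Crowston et al.\
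\cite{Crow}, and the best bound known to us is $2^{3k/2} \poly(N)$, by
Alferov, Bliznets and Brilliantov \cite{ABB}. For Max-Cut above a spanning
tree, Madathil, Saurabh and Zehavi \cite{MSZ} obtain $8^k \poly(N)$. Theorem
\ref{thm:main} lowers both bases to $2$, using randomisation. For boolean
satisfiability it only matches the deterministic bound of \cite{Sz}.

Closest in method is the work of Bj\"orklund, Husfeldt and Kaski
(\cite{BH,BHK}) on disjoint paths and even cycles. They test generating
polynomials by computing permanents modulo a power of two, following Valiant
\cite{Val}. Permanents modulo $2^k$ are not expected to be fixed-parameter
tractable (\cite{CX}), and the new ingredient here, Lemma \ref{lem:formula},
replaces them by a single determinant. The use of square-zero elements in
characteristic $2$ for parameterised algorithms goes back to Koutis \cite{Kou}
and Williams \cite{Wil}.

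\paragraph{Overview}

Section \ref{sec:prelim} introduces linear clause-sets and the matching rank.
Section \ref{sec:cube} proves the determinant formula. The main result is in
Section \ref{sec:main}. Subsection \ref{sec:special} treats satisfiability,
Subsection \ref{sec:general} the general decision problem, and Subsection
\ref{sec:find} the construction of the assignment, while Subsection
\ref{sec:appl} gives applications. In Section \ref{sec:degree} we construct
the examples without variables of small degree. Section \ref{sec:open} lists
open problems.

\section{Preliminaries}
\label{sec:prelim}

We write $[m] := \{1,\dots,m\}$. The length of the input is $N$, and $\poly$
stands for a polynomial which does not depend on any parameter.

\subsection{Linear clause-sets}

An \textbf{assignment} for $n$ variables is a point $x \in \FF_2^n$. A
\textbf{linear literal} is an affine function $u: \FF_2^n \to \FF_2$, and it
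is true at $x$ if $u(x) = 1$. Its \textbf{linear part} is
$\lin(u) := u + u(0)$. A \textbf{linear clause} is a finite set of linear
literals, and it is satisfied by $x$ if one of them is true at $x$. A
\textbf{linear clause-set} is a family $F = (C_1,\dots,C_m)$ of linear
clauses, with repetitions allowed, and $c(F) := m$. Boolean clause-sets are
the case where all literals are of the form $x_j$ or $1 + x_j$.

The \textbf{rank} $\rk(F)$ is the dimension of the span of the linear parts of
all literals in $F$. The \textbf{deficiency} is $\delta(F) := c(F) - \rk(F)$.
The \textbf{maximal deficiency} $\delta^*(F) \ge 0$ is the maximum of
$\delta(G)$ over all subfamilies $G$ of $F$, including the empty one.

For $v \in \FF_2^n$ the \textbf{degree} $\vdeg_F(v)$ is the number of clauses
containing a literal $u$ with $\lin(u)(v) = 1$. If $v$ is the $j$-th basis
vector of a coordinate system, then this is the number of clauses in which the
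$j$-th variable occurs. For $\rk(F) = n > 0$ let
$\minvdeg(F) := \min_{v \ne 0} \vdeg_F(v)$. For boolean clause-sets the
minimum is attained at a unit vector, so that $\minvdeg(F)$ is the minimum
variable degree of \cite{KZ}.

\subsection{Selections}

A \textbf{selection} on $I \subseteq [m]$ is a family $(u_i)_{i \in I}$ with
$u_i \in C_i$. Its size is $|I|$, and its rank is the dimension of the span of
the $\lin(u_i)$. It is \textbf{consistent} if some assignment makes all $u_i$
true, and \textbf{independent} if its rank equals its size. Independent
selections are consistent. The \textbf{matching rank} $\nu(F)$ is the largest
size of an independent selection, or equivalently the largest rank of a
selection. It is computable in polynomial time by matroid intersection
(\cite{Edm}). For boolean $F$ it is the matching number of the clause-variable
graph.

We use Rado's theorem (\cite{Rado}) in its defect form. For finite sets
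$X_1,\dots,X_m$ of vectors, the largest number of linearly independent vectors
which can be chosen from distinct $X_i$ is
\[
  m - \max_{I \subseteq [m]}
  \Big( |I| - \dim \operatorname{span} \bigcup_{i \in I} X_i \Big).
\]
Thus $\nu(F) = c(F) - \delta^*(F)$. The next lemma says that an assignment can
always be changed, without losing satisfied clauses, into one which carries a
maximum matching. For satisfying assignments of boolean clause-sets this was
shown in \cite{FKS}.

\begin{lem}\label{lem:exchange}
  Let $F$ be a linear clause-set.
  \begin{enumerate}
  \item\label{ex1} If there is a consistent selection on $I$, then there is a
    consistent selection of rank $\nu(F)$ on some superset of $I$.
  \item\label{ex2} For $t \ge \nu(F)$, some assignment satisfies at least $t$
    clauses iff there is a consistent selection of size $t$ and rank $\nu(F)$.
  \end{enumerate}
\end{lem}
\begin{proof}
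  Fix an independent selection $(v_j)_{j \in J}$ of size $\nu(F)$. Among the
  consistent selections $(u_i)_{i \in I'}$ with $I' \supseteq I$, choose one
  with the largest number of $j \in J \cap I'$ such that $u_j = v_j$. Assume
  that its rank is less than $\nu(F)$. Then some $\lin(v_j)$ lies outside the
  span of the $\lin(u_i)$. So the equations $u_i = 1$, $i \in I'$, remain
  solvable when $v_j = 1$ is added. Now select $v_j$ from $C_j$, in place of
  $u_j$ if $j \in I'$. The new selection is consistent and has one more
  agreement, a contradiction. This proves Part \ref{ex1}.

  For Part \ref{ex2}, an assignment satisfying at least $t$ clauses yields by
  Part \ref{ex1} a consistent selection of rank $\nu(F)$ and size at least
  $t$. Keep $\nu(F)$ independent members and any $t - \nu(F)$ others. The
  converse is clear.
\end{proof}

\subsection{Minimally unsatisfiable linear clause-sets}

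A linear clause-set is \textbf{minimally unsatisfiable} if it is
unsatisfiable and all its proper subfamilies are satisfiable. The following
form of Tarsi's lemma is known in substance (compare \cite{AL,Filmus}).

\begin{lem}\label{lem:tarsi}
  A minimally unsatisfiable linear clause-set $F$ has
  $\delta(F) = \delta^*(F) \ge 1$.
\end{lem}
\begin{proof}
  Obtain $F_i$ from $F$ by removing $C_i$. There is a consistent selection on
  $[m] \setminus \{i\}$, but none on $[m]$. So Lemma \ref{lem:exchange} gives
  $\nu(F_i) = \nu(F)$, that is, $0 \le \delta^*(F_i) = \delta^*(F) - 1$. As
  this holds for all $i$, the maximal deficiency is attained only by $F$
  itself.
\end{proof}

\section{Sums over the cube}
\label{sec:cube}

This section is purely algebraic. Only Definition \ref{def:cs}, Lemma
\ref{lem:basic} and Theorem \ref{thm:cube} are used later. All rings are
commutative and of characteristic $2$. An \textbf{affine form} in $d$
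variables over a ring $R$ is an expression $L(x) = b + \sum_{j=1}^d a_j x_j$
with $b, a_j \in R$.

\begin{defi}\label{def:cs}
  The \textbf{cube sum} of affine forms $L_1,\dots,L_r$ in $d$ variables is
  \[
    \cs(L_1,\dots,L_r) := \sum_{x \in \{0,1\}^d} \ \prod_{i=1}^r L_i(x).
  \]
\end{defi}

Our aim is to compute cube sums quickly when $r$ is not much larger than $d$.
Three simple facts are needed.

\begin{lem}\label{lem:basic}
  Let $L_i(x) = b_i + \sum_{j=1}^d a_{ij} x_j$ be affine forms over $R$.
  \begin{enumerate}
  \item\label{b1} $\cs(L_1,\dots,L_d) = \det (a_{ij})_{i,j \in [d]}$.
  \item\label{b2} $L_i(x)^2 = b_i^2 + \sum_j a_{ij}^2 x_j$ for
    $x \in \{0,1\}^d$.
  \item\label{b3} If $p \in R$ and $p^2 = 0$, then for $x \in \{0,1\}^d$ we
    have $(1 + p L_i(x))^2 = 1$ and
    \[
      1 + p L_i(x) = (1 + p b_i) \prod_{j : x_j = 1} (1 + p a_{ij}).
    \]
  \end{enumerate}
\end{lem}
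\begin{proof}
  A monomial which misses some variable has sum $0$ over the cube. The only
  monomial of degree at most $d$ which misses no variable is $x_1 \cdots x_d$,
  and it has sum $1$. Its coefficient in $L_1 \cdots L_d$ is the permanent of
  $(a_{ij})$, which equals the determinant. This proves Part \ref{b1}. Part
  \ref{b2} holds because squaring is additive and $x_j^2 = x_j$. Part \ref{b3}
  follows by multiplying out.
\end{proof}

By Part \ref{b2}, the product $L_i \cdot (1 + p L_i)$ is again affine on the
cube. So $d$ forms can absorb factors $1 + p_i L_i$, and their cube sum is
still a determinant. We choose the $p_i$ such that these factors account for
$k$ additional forms.

Let $K$ be a field of characteristic $2$, and let
$L_i(x) = b_i + \sum_{j=1}^d a_{ij} x_j$ for $i \in [d+k]$ be affine forms
over $K$. For the next two lemmas assume that $A := (a_{ij})_{i,j \in [d]}$ is
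invertible. Let
\[
  R := K[\ve_1,\dots,\ve_k] / (\ve_1^2,\dots,\ve_k^2),
\]
and let $\mm$ be the ideal of $R$ generated by $\ve_1,\dots,\ve_k$. Then
$\mm^{k+1} = 0$. Since squaring is additive, \emph{every} $p \in \mm$ has
$p^2 = 0$. We always extend a row vector $p = (p_1,\dots,p_d)$ over $R$ by
$p_{d+i} := \ve_i$ for $i \in [k]$, and we define the row vector $E(p)$ by
\[
  E(p)_j := 1 + \prod_{i=1}^{d+k} (1 + p_i a_{ij}) \qquad (j \in [d]).
\]

\begin{lem}\label{lem:lift}
  Let $p^{(0)} := 0$ and $p^{(r+1)} := p^{(r)} + E(p^{(r)}) A^{-1}$. Then the
  entries of $p^{(k)}$ lie in $\mm$, and $E(p^{(k)}) = 0$.
\end{lem}
\begin{proof}
  We show by induction that the entries of $p^{(r)}$ lie in $\mm$, and those
  of $E(p^{(r)})$ in $\mm^{r+1}$. This is clear for $r = 0$. For the step let
  $p := p^{(r)}$ and $q := E(p) A^{-1}$, so that the entries of $q$ lie in
  $\mm^{r+1}$. Expand $E(p+q)_j$ with respect to the $q_i$. Terms with two or
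  more factors $q_i$ lie in $\mm^{r+2}$. The term linear in $q_i$ is
  $q_i a_{ij}$ times an element of $1 + \mm$. Hence, modulo $\mm^{r+2}$, we
  have $E(p+q) \equiv E(p) + qA = 0$. The assertion now follows from
  $\mm^{k+1} = 0$.
\end{proof}

\begin{lem}\label{lem:formula}
  Let $p := p^{(k)}$. Then $\cs(L_1,\dots,L_{d+k})$ is the coefficient of
  $\ve_1 \cdots \ve_k$ in
  \begin{equation}\label{eq:formula}
    \prod_{i=1}^{d+k} (1 + p_i b_i) \cdot
    \det \big( a_{ij} + p_i a_{ij}^2 \big)_{i,j \in [d]} \ \in R.
  \end{equation}
\end{lem}
\begin{proof}
  Let $\gamma := \prod_{i=1}^{d+k} (1 + p_i b_i)$, and consider
  $x \in \{0,1\}^d$. By Lemma \ref{lem:basic}, Part \ref{b3}, and by
  $E(p) = 0$, we have
  \[
    \prod_{i=1}^{d+k} (1 + p_i L_i(x))
    = \gamma \prod_{j : x_j = 1} \ \prod_{i=1}^{d+k} (1 + p_i a_{ij})
    = \gamma.
  \]
  Each factor on the left is its own inverse, and therefore
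  \[
    \prod_{i=1}^{k} (1 + \ve_i L_{d+i}(x))
    = \gamma \prod_{i=1}^{d} (1 + p_i L_i(x)).
  \]
  Multiply by $L_1(x) \cdots L_d(x)$ and sum over $x$. On the left, the
  coefficient of $\ve_1 \cdots \ve_k$ is $\cs(L_1,\dots,L_{d+k})$. On the
  right we get $\gamma \sum_x \prod_{i=1}^d (L_i(x) + p_i L_i(x)^2)$. By Part
  \ref{b2} of Lemma \ref{lem:basic}, the $i$-th factor agrees on the cube with
  an affine form over $R$ in which $x_j$ has coefficient
  $a_{ij} + p_i a_{ij}^2$. By Part \ref{b1}, the right-hand side is
  \eqref{eq:formula}.
\end{proof}

\begin{thm}\label{thm:cube}
  Let $K$ be a finite field of characteristic $2$ with $|K| > 2d$. The cube
  sum of any $d+k$ affine forms in $d$ variables over $K$ can be computed
  deterministically with $2^k \poly(d+k)$ field operations, storing
  $\poly(d+k)$ field elements.
\end{thm}
\begin{proof}
  First let $A$ be invertible, and compute $A^{-1}$ over $K$. The iteration of
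  Lemma \ref{lem:lift} uses only additions and multiplications. Determinants
  over commutative rings have division-free circuits of polynomial size,
  constructible in polynomial time (\cite{Ber}). So we obtain a division-free
  circuit of size $\poly(d+k)$, with inputs $\ve_1,\dots,\ve_k$ and constants
  from $K$, whose value in $R$ is \eqref{eq:formula}.

  Let $\Phi \in K[\ve_1,\dots,\ve_k]$ be the polynomial computed by this
  circuit. Passing from $\Phi$ to its class in $R$ does not change the
  coefficient of $\ve_1 \cdots \ve_k$, so this coefficient is the cube sum.
  For $T \subseteq [k]$ obtain $\Phi_T \in K[\tau]$ by substituting $\tau$ for
  $\ve_i$ if $i \in T$, and $0$ otherwise. Add up the coefficients of $\tau^k$
  in all $\Phi_T$. A monomial of $\Phi$ of degree $k$ with $r$ distinct
  variables is counted $2^{k-r}$ times, so only $\ve_1 \cdots \ve_k$
  contributes. Each of the $2^k$ summands is found by evaluating the circuit
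  in $K[\tau]/(\tau^{k+1})$.

  For arbitrary $A$, replace $L_i$ by $L_i + \theta x_i$ for $i \in [d]$. The
  cube sum becomes a polynomial in $\theta$ of degree at most $d$. The
  polynomial $\det(A + \theta I)$ is monic of degree $d$, so it is non-zero
  for at least $d+1$ out of any $2d+1$ values $\theta \in K$. Apply the first
  case at $d+1$ such values, and interpolate to $\theta = 0$.
\end{proof}

\section{Satisfying clauses above the matching rank}
\label{sec:main}

We now state the main result. Its proof occupies Subsections
\ref{sec:special} to \ref{sec:find}.

\begin{thm}\label{thm:main}
  There is a randomised algorithm which, given a linear clause-set $F$ and
  $k \in \NNZ$, runs in time $2^k \poly(N)$ and space $\poly(N)$, and either
  reports failure or outputs an assignment satisfying at least $\nu(F) + k$
  clauses of $F$. If such an assignment exists, then the probability of
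  failure is at most $1/2$.
\end{thm}

\begin{corol}\label{cor:def}
  For linear clause-sets $F$ there are randomised algorithms deciding
  \begin{enumerate}
  \item satisfiability in time $2^{\delta^*(F)} \poly(N)$, with one-sided
    error;
  \item minimal unsatisfiability in time $2^{\max(\delta(F),0)} \poly(N)$,
    with two-sided error at most $1/3$.
  \end{enumerate}
\end{corol}
\begin{proof}
  For the first part use $c(F) = \nu(F) + \delta^*(F)$. For the second, by
  Lemma \ref{lem:tarsi} we may reject unless $\delta^*(F) = \delta(F)$. Then
  apply the first part to $F$ and to each subfamily with one clause removed,
  repeating each test $O(\log N)$ times.
\end{proof}

In geometric terms, let $n+k$ affine subspaces of $\FF_2^n$ be given, where
$k \ge 0$ and the direction spaces intersect in $\{0\}$. Then one can test in
randomised time $2^k \poly(n+k)$ whether they form an irredundant cover.

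For the proof of Theorem \ref{thm:main} let $F = (C_1,\dots,C_m)$, $m \ge 1$,
have $n$ variables, and compute $\nu := \nu(F)$. Let $K$ be the field of
characteristic $2$ with $2(m+n) < |K| \le 4(m+n)$. It can be constructed in
polynomial time by exhaustive search. We use the Schwartz--Zippel lemma
(\cite{Schw}): a non-zero polynomial over $K$ of total degree $D$ vanishes at
a uniformly random point with probability at most $D/|K|$.

\subsection{The special case of satisfying all clauses}
\label{sec:special}

Take indeterminates $z_{i,u}$ for $i \in [m]$, $u \in C_i$, and $w_{j,l}$ for
$j \in [n-\nu]$, $l \in [n]$. Define the affine forms
\[
  \ell_i(x) := \sum_{u \in C_i} z_{i,u} \, u(x), \qquad
  g_j(x) := \sum_{l=1}^n w_{j,l} \, x_l,
\]
and for $I \subseteq [m]$ the polynomial
\[
  P_I := \sum_{x \in \{0,1\}^n} \ \prod_{i \in I} \ell_i(x)
         \prod_{j=1}^{n-\nu} g_j(x) \ \in K[z,w].
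\]
For a selection $\mathbf{u} = (u_i)_{i \in I}$ let
$z^{\mathbf{u}} := \prod_{i \in I} z_{i,u_i}$. Different selections have
different monomials.

\begin{lem}\label{lem:coeff}
  We have $P_I = \sum_{\mathbf{u}} \beta_{\mathbf{u}} z^{\mathbf{u}}$, summed
  over the selections on $I$, with coefficients
  $\beta_{\mathbf{u}} \in K[w]$. If $\mathbf{u}$ is inconsistent, then
  $\beta_{\mathbf{u}} = 0$. If $\mathbf{u}$ is consistent and of rank $\nu$,
  then $\beta_{\mathbf{u}} \ne 0$.
\end{lem}
\begin{proof}
  Multiplying out gives
  $\beta_{\mathbf{u}} = \sum_{x \in X} \prod_j g_j(x)$, where $X$ is the set
  of assignments making all $u_i$ true. If $\mathbf{u}$ is inconsistent, then
  $X$ is empty. If it is consistent and of rank $\nu$, then $X$ is an affine
  subspace of dimension $n - \nu$, and so some $n - \nu$ of the coordinates
  map $X$ bijectively onto $\FF_2^{n-\nu}$. Specialise $w$ such that the $g_j$
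  become these coordinates. Exactly one $x \in X$ then contributes, and
  $\beta_{\mathbf{u}}$ takes the value $1$.
\end{proof}

By Lemmas \ref{lem:exchange} and \ref{lem:coeff}, $F$ is satisfiable iff
$P_{[m]} \ne 0$. At any point over $K$, the value of $P_{[m]}$ is the cube sum
of $m + n - \nu = n + \delta^*(F)$ affine forms in $n$ variables. Applying
Theorem \ref{thm:cube} at a random point decides satisfiability in time
$2^{\delta^*(F)} \poly(N)$, with one-sided error.

\subsection{Proof of the general case}
\label{sec:general}

Let $t := \nu + k$. We may assume $t \le m$, and we put $s := m - t$. We have
to test all $P_I$ with $|I| = t$ at once. Choose distinct
$\alpha_1,\dots,\alpha_m \in K$. For $|I| = t$ the Vandermonde determinant
$\Delta_I := \det (\alpha_i^{r-1})_{i \in [m] \setminus I,\, r \in [s]}$ is
non-zero (the empty determinant is $1$). Let
\[
  P := \sum_{I \subseteq [m],\ |I| = t} \Delta_I P_I .
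\]

\begin{lem}\label{lem:P}
  \leavevmode
  \begin{enumerate}
  \item\label{P1} The $z$-part of every monomial of $P$ is $z^{\mathbf{u}}$
    for a consistent selection $\mathbf{u}$ of size $t$. We have $P \ne 0$ iff
    some assignment satisfies at least $t$ clauses.
  \item\label{P2} $P$ has total degree at most $n+k$, and it can be evaluated
    at any point over $K$ in time $2^k \poly(N)$ and space $\poly(N)$.
  \end{enumerate}
\end{lem}
\begin{proof}
  The monomial $z^{\mathbf{u}}$ determines $I$, so there is no cancellation
  between different $P_I$. Thus Part \ref{P1} follows from Lemma
  \ref{lem:coeff} and Lemma \ref{lem:exchange}, Part \ref{ex2}.

  The degree of $P$ is at most $t + n - \nu = n + k$. For the evaluation take
  $s$ new variables $y_1,\dots,y_s$, let
  $h_i(y) := \sum_{r=1}^s \alpha_i^{r-1} y_r$, and consider
  \[
    H(\lambda) := \sum_{x \in \{0,1\}^n} \ \sum_{y \in \{0,1\}^s} \
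      \prod_{i=1}^m \big( \ell_i(x) + \lambda h_i(y) \big)
      \prod_{j=1}^{n-\nu} g_j(x).
  \]
  The coefficient of $\lambda^s$ in $H$ is
  \[
    \sum_{|I| = t} P_I \sum_{y \in \{0,1\}^s} \ \prod_{i \notin I} h_i(y),
  \]
  and this equals $P$ by Lemma \ref{lem:basic}, Part \ref{b1}. Now fix values
  in $K$ for $z$ and $w$. For each $\lambda \in K$, the value $H(\lambda)$ is
  a cube sum in $d := n + s$ variables, and the number of forms is
  $m + n - \nu = d + k$. Since $|K| > 2d$, Theorem \ref{thm:cube} applies. As
  $H$ has degree at most $m$ in $\lambda$, we obtain the coefficient of
  $\lambda^s$ by interpolation from $m+1$ values.
\end{proof}

We have $n + k \le n + m < |K|/2$. So if $P \ne 0$, then a random evaluation
detects this with probability greater than $1/2$. This solves the decision
problem within the bounds of Theorem \ref{thm:main}.

\subsection{On finding the assignment}
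\label{sec:find}

The same test applies to every polynomial obtained from $P$ by setting some of
the $z_{i,u}$ to $0$. First test $P$, and report failure if no non-zero value
is seen. Then go through the $z_{i,u}$ in any order. Set the current
indeterminate permanently to $0$ if the test shows that the polynomial remains
non-zero, and otherwise keep it. There are at most $N+1$ tests. With
$\lceil \log_2(2N+2) \rceil$ independent evaluations for each, all answers are
correct with probability at least $1/2$.

Assume that they are, and let $P' \ne 0$ be the final polynomial. Every kept
indeterminate occurs in every monomial of $P'$, since a monomial without it
would have survived the test for that indeterminate. By Lemma \ref{lem:P}, the
kept indeterminates therefore describe one consistent selection of size $t$.
Gaussian elimination yields an assignment making it true. In every case we
check the assignment before output, and report failure if none was found or
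the check fails. This completes the proof of Theorem \ref{thm:main}.
\hfill$\Box$

\subsection{Applications}
\label{sec:appl}

For a hypergraph $G$ let $\rho(G)$ be the largest number of hyperedges from
which one can choose one pair of vertices each, such that the pairs are
distinct and form a forest. For a connected multigraph $G$ let $\kappa(G)$ be
the least number of common edges of two (not necessarily different) spanning
trees.

\begin{corol}\label{cor:appl}
  Each of the following questions can be decided by a randomised algorithm
  with one-sided error, in time $2^k \poly(N)$ and polynomial space.
  \begin{enumerate}
  \item\label{a1} Given a boolean clause-set with matching number $\nu$, can
    $\nu + k$ clauses be satisfied?
  \item\label{a2} Given an explicit list of sets whose union has $m$ elements,
    do at most $m - k$ of them cover this union?
  \item\label{a3} Given a hypergraph $G$, is there a $2$-colouring of the
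    vertices with at least $\rho(G) + k$ hyperedges containing both colours?
  \item\label{a4} Given a matrix $M$ of rank $r$ over $\FF_2$ and a vector
    $b$, is $b$ a sum of at most $r - k$ columns of $M$?
  \item\label{a5} Given a connected multigraph $G$, is there an
    $\FF_2^2$-flow vanishing on at most $\kappa(G) - k$ edges?
  \end{enumerate}
\end{corol}
\begin{proof}
  Part \ref{a1} is a special case of Theorem \ref{thm:main}.

  For Part \ref{a2} take a variable $x_S$ and the unit clause $\{1 + x_S\}$
  for each of the $n$ sets $S$, and the clause $\{x_S : e \in S\}$ for each
  element $e$. Then $\nu = n$. An assignment choosing $a$ sets and leaving
  $a'$ elements uncovered satisfies $n + m - (a + a')$ clauses, and it yields
  a cover by at most $a + a'$ sets. So the maximum number of satisfied clauses
  is $n + m$ minus the size of a smallest cover.

  For Part \ref{a3} take for each hyperedge $e$ the clause
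  $\{x_a + x_b : a,b \in e,\ a \ne b\}$. Forms $x_a + x_b$ are linearly
  independent iff the pairs are distinct and form a forest. Thus
  $\nu = \rho(G)$.

  For Part \ref{a4} let $M$ have $m$ columns. We may assume that $Me = b$ is
  solvable. Parametrise the solutions $e$ affinely by $m - r$ variables, and
  take the unit clauses $\{1 + e_i\}$ for $i \in [m]$. Then $\nu = m - r$, and
  the satisfied clauses correspond to the zero entries of $e$.

  For Part \ref{a5}, the flows are the pairs $(f_1,f_2)$ of elements of the
  binary cycle space. Parametrise them linearly, and take for each edge $e$
  the clause $\{f_1(e), f_2(e)\}$. The orthogonal complement of the cycle
  space is the cut space. So the forms $f \mapsto f(e)$, $e \in I$, are
  independent iff $I$ contains no non-empty cut, that is, iff $I$ is disjoint
  from some spanning tree. Hence $\nu$ is the largest size of a union of two
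  complements of spanning trees, which is $|E(G)| - \kappa(G)$.
\end{proof}

\noindent Remarks:
\begin{enumerate}
\item For a connected graph we have $\rho(G) = |V(G)| - 1$, and Part \ref{a3}
  is Max-Cut above a spanning tree.
\item Part \ref{a2} finds covers by $\sigma m$ sets in time
  $2^{(1-\sigma)m} \poly(N)$. For comparison, Nederlof \cite{Ned} obtained the
  exponent $(1 - \Omega(\sigma^4))m$.
\item A multigraph has a nowhere-zero $4$-flow iff it has a nowhere-zero
  $\FF_2^2$-flow (\cite{Tutte}). By Part \ref{a5}, for connected $G$ this is
  decidable in randomised time $2^{\kappa(G)} \poly(N)$. That the flow always
  exists for $\kappa(G) = 0$ is due to Jaeger \cite{Jae}.
\end{enumerate}

\section{On the degree bound and splitting}
\label{sec:degree}

A \textbf{splitting tree} for a linear clause-set $F$ is a binary decision
tree whose inner nodes query linear forms over $\FF_2$, such that for each
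leaf some clause of $F$ is false at all assignments reaching that leaf
(\cite{IS}). A boolean minimally unsatisfiable clause-set of deficiency $1$
with $n > 0$ variables has a variable of degree $2$, and a splitting tree with
$n+1$ leaves (\cite{AL,Ku00}). We show that nothing like this holds for linear
clause-sets.

A small example is the cover of $\FF_4^2 \cong \FF_2^4$ by its five
$\FF_4$-lines through the origin. It is irredundant and has deficiency $1$,
and every $v \ne 0$ has degree $4$.

\begin{thm}\label{thm:degree}
  For every integer $d \ge 2$ there is a minimally unsatisfiable linear
  clause-set $F$ with $n$ variables, where $d \le n \le 6d$, such that:
  \begin{enumerate}
  \item $\rk(F) = n$, and $F$ consists of $n+1$ clauses with two literals
    each;
  \item $\minvdeg(F) > d$;
  \item every splitting tree for $F$ has at least $2^d$ leaves.
  \end{enumerate}
\end{thm}

Fix $d \ge 2$. The \textbf{weight} of a word
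$y = ((a_1,b_1),\dots,(a_m,b_m)) \in (\FF_2^2)^m$ is the number of positions
$i$ with $(a_i,b_i) \ne (0,0)$. Its parity is the quadratic form
\[
  Q(y) := \sum_{i=1}^m (a_i^2 + a_i b_i + b_i^2).
\]
Orthogonality refers to the bilinear form $B(y,y') := Q(y+y') + Q(y) + Q(y')$,
which equals $\sum_i (a_i b_i' + a_i' b_i)$ and is non-degenerate. A subspace
on which $Q$ vanishes is self-orthogonal. Summing position by position gives
\begin{equation}\label{eq:gauss}
  \sum_{y \in (\FF_2^2)^m} (-1)^{Q(y)} = (-2)^m.
\end{equation}

\begin{defi}\label{def:good}
  A \textbf{good code} of odd length $m$ is an $\FF_2$-subspace
  $W \subseteq (\FF_2^2)^m$ of dimension $m-1$ such that all weights in $W$
  are even, all non-zero words in $W$ have weight greater than $d$, and the
  projection of $W$ onto any set of at most $d$ positions is surjective.
\end{defi}

Existence follows by the Gilbert--Varshamov argument, as used for quantum
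codes by Calderbank, Rains, Shor and Sloane \cite{CRSS}.

\begin{lem}\label{lem:good}
  There is a good code of length $m = 6d+1$.
\end{lem}
\begin{proof}
  Let $W_0$ consist of the words $(c_1,c_1,c_2,c_2,\dots,c_{3d},c_{3d},0)$
  with $c_i \in \FF_2^2$. It has dimension $m-1$ and only even weights. Its
  orthogonal complement is obtained by allowing any value in the last
  position. So $W_0^\perp$ has $2^{m-1} - 1$ non-zero words of even weight,
  and $3 \cdot 2^{m-1}$ words of odd weight. By \eqref{eq:gauss}, the whole
  space has $(2^m+1)(2^{m-1}-1)$ non-zero words of even weight, and
  $(2^m+1) 2^{m-1}$ words of odd weight.

  By Witt's theorem (\cite[Chapter 7]{Tay}), the isometry group of $Q$ is
  transitive on the non-zero words with a given value of $Q$. Let $W$ be the
  image of $W_0$ under a uniformly random isometry. Then each non-zero word
  lies in $W^\perp$ with probability at most $3/(2^m+1)$. The number of words
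  of weight at most $d$ is
  \[
    \sum_{r \le d} \binom{m}{r} 3^r
    \le 15^d \sum_{r=0}^m \binom{m}{r} 5^{-r} = 15^d (6/5)^m .
  \]
  Thus the expected number of non-zero words of weight at most $d$ in
  $W^\perp$ is at most
  \[
    3 \cdot 15^d (3/5)^{6d+1} \le 1.8 \cdot 0.7^d < 1.
  \]
  Choose $W$ such that there is no such word. Since $W \subseteq W^\perp$, the
  weight conditions hold. If the projection of $W$ onto a set of at most $d$
  positions were not surjective, then $W^\perp$ would contain a non-zero word
  supported on that set.
\end{proof}

Now let $W$ be a good code of least length $m$, and put $n := m - 1 \le 6d$.
By the condition on projections we have $W \ne \{0\}$, and so $m > d$. Choose
a linear isomorphism
\[
  \FF_2^n \to W, \qquad x \mapsto \big( (a_i(x), b_i(x)) \big)_{i \in [m]},
\]
and let $F$ consist of the clauses $C_i := \{a_i, b_i\}$ for $i \in [m]$. Then
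$\rk(F) = n$. For $I \subseteq [m]$ let $U_I$ be the span of the forms
$a_i, b_i$ with $i \in I$. The condition on projections says
\begin{equation}\label{eq:indep}
  \dim U_I = 2|I| \qquad \text{for } |I| \le d.
\end{equation}
The degree of $v \in \FF_2^n$ is the weight of its word, so
$\minvdeg(F) > d$. The next two lemmas complete the proof of Theorem
\ref{thm:degree}.

\begin{lem}\label{lem:mu}
  $F$ is minimally unsatisfiable.
\end{lem}
\begin{proof}
  The number of clauses satisfied by $x$ is the weight of its word, which is
  even. Since $m$ is odd, $F$ is unsatisfiable. By Rado's theorem it remains
  to show $\dim U_I \ge |I|$ for all proper subsets $I$ of $[m]$.

  Assume $\dim U_I < |I|$ for such an $I$. Let $S := [m] \setminus I$ and
  $s := |S|$, so that $0 < s < m$. The words of $W$ which vanish on $I$ form a
  subspace $X$ of dimension $n - \dim U_I \ge s$. Regarded as a subspace of
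  $(\FF_2^2)^S$, it is self-orthogonal. Hence $\dim X = s$ and $X^\perp = X$
  in that space.

  For $c \in X$ we have $Q(y + c) = Q(y) + B(y,c)$. So $(-1)^Q$ has sum $0$ on
  every coset of $X$ in $(\FF_2^2)^S$ other than $X$ itself. Now
  \eqref{eq:gauss} gives $(-2)^s = |X| > 0$, and $s$ is even.

  Every word of $W$ is orthogonal to $X$, so its restriction to $S$ lies in
  $X$. Thus $W = X \oplus W'$, where $W'$ consists of the words of $W$ which
  vanish on $S$. As a code on the positions $I$, the space $W'$ has odd length
  $m - s$ and dimension $m - s - 1$. It inherits the weight conditions from
  $W$, and it has the same projections onto subsets of $I$. So it is a shorter
  good code, a contradiction.
\end{proof}

The last lemma uses an adversary argument in the manner of \cite{IS}, with a
closure step similar to that of Efremenko, Garl\'ik and Itsykson \cite{EGI}.

\begin{lem}\label{lem:tree}
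  Every splitting tree for $F$ has at least $2^d$ leaves.
\end{lem}
\begin{proof}
  For a non-empty affine subspace $Y \subseteq \FF_2^n$ let $\Lambda_Y$ be the
  space of linear forms which are constant on $Y$, and let
  $r_Y(I) := \dim ((U_I + \Lambda_Y)/\Lambda_Y)$. For $T \subseteq [m]$ with
  $|T| \le d$, call $I \subseteq [m] \setminus T$ \emph{admissible} for $T$ if
  $|I| + |T| \le d$. Call $(Y,T)$ a \emph{position of level $q$} if
  \begin{enumerate}
  \item[(a)] $U_T \subseteq \Lambda_Y$, and the clauses $C_i$, $i \in T$, are
    satisfied throughout $Y$;
  \item[(b)] $\dim \Lambda_Y = q + |T|$;
  \item[(c)] $r_Y(I) > |I|$ for every non-empty $I$ admissible for $T$.
  \end{enumerate}
  By \eqref{eq:indep}, $(\FF_2^n, \emptyset)$ is a position of level $0$. From
  (a), (b) and \eqref{eq:indep} we get $2|T| \le q + |T|$, that is,
  $|T| \le q$. So for $q < d$ every singleton outside $T$ is admissible, and
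  by (a) and (c) no clause is false throughout $Y$.

  Consider a position $(Y,T)$ of level $q$ and a linear form
  $f \notin \Lambda_Y$. Let $Y'$ be either of the two halves into which $f$
  splits $Y$. We construct a position $(Y'',T'')$ of level $q+1$ with
  $Y'' \subseteq Y'$. By (c) we have $r_{Y'}(I) \ge |I|$ for all $I$
  admissible for $T$. Choose an inclusion-maximal admissible $I$ with
  $r_{Y'}(I) = |I|$, possibly empty. Rado's theorem gives literals
  $u_i \in C_i$, $i \in I$, which are independent modulo $\Lambda_{Y'}$. Let
  $Y''$ be the subspace of $Y'$ on which they are all true, and let
  $T'' := T \cup I$. Since $r_{Y'}(I) = |I|$, we have
  $\Lambda_{Y''} = \Lambda_{Y'} + U_I$, and this space has dimension
  $q + 1 + |T''|$. This gives (a) and (b). If $J \ne \emptyset$ is admissible
  for $T''$, then $I \cup J$ is admissible for $T$, and the maximality of $I$
  yields
  \[
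    r_{Y''}(J) = r_{Y'}(I \cup J) - |I| > |J|.
  \]
  This gives (c).

  Finally, suppose that $(Y,T)$ is a position of level $q \le d$ and that all
  points of $Y$ reach a given node of the tree. We show by induction on the
  height that the subtree at this node has at least $2^{d-q}$ leaves. For
  $q = d$ this is trivial. For $q < d$ the node is not a leaf, and so it
  queries some $f$. If $f \in \Lambda_Y$, then all of $Y$ reaches one child.
  Otherwise both children are reached by positions of level $q+1$. In both
  cases the induction hypothesis gives the bound. Applying it to the root with
  $q = 0$ proves the lemma.
\end{proof}

\section{Conclusion and open problems}
\label{sec:open}

We have shown that satisfying $k$ clauses more than the matching rank takes
randomised time $2^k \poly(N)$ for all linear clause-sets (Theorem
\ref{thm:main}). The deficiency thus remains a measure of complexity in the
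presence of parities, although it bounds neither the minimum degree nor the
cost of splitting (Theorem \ref{thm:degree}). The following problems remain.
\begin{enumerate}
\item Classify the minimally unsatisfiable linear clause-sets of deficiency
  $1$. The answer has to include the boolean trees of \cite{AL}, the square
  hypergraphs of \cite{Sey}, and the codes of Section \ref{sec:degree}.
\item Find classes between boolean and linear clause-sets on which a degree
  bound as in \cite{KZ} holds. For example, does every minimally
  non-$2$-colourable hypergraph with $n \ge 2$ vertices and $n+k$ hyperedges
  have a non-trivial cut whose size is bounded in terms of $k$?
\item Can the base $2$ in Theorem \ref{thm:main} be lowered, and is there a
  kernel of size polynomial in $k$?
\end{enumerate}

Randomness enters our algorithm only through zero tests for the polynomial $P$
and its restrictions. We have not been able to remove it. Doing so even for
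$k = 1$ would give a deterministic algorithm for a generalisation of the even
cycle problem. We expect that it is possible.

\begin{conj}\label{con:det}
  There is a computable function $f$ and a deterministic algorithm which
  decides in time $f(k) \poly(N)$ whether $\nu(F) + k$ clauses of a linear
  clause-set $F$ can be satisfied.
\end{conj}

\begin{thebibliography}{99}

\bibitem{AL} R.~Aharoni and N.~Linial. Minimal non-two-colorable hypergraphs
  and minimal unsatisfiable formulas. \emph{J. Combin. Theory Ser. A},
  43:196--204, 1986.

\bibitem{ABB} V.~Alferov, I.~Bliznets, and K.~Brilliantov. Parameterization of
  (partial) maximum satisfiability above matching in a variable-clause graph.
  In \emph{Proc. AAAI}, 2024.

\bibitem{AG} V.~Arvind and V.~Guruswami. CNF satisfiability in a subspace and
  related problems. arXiv:2108.05914, 2021.

\bibitem{Ber} S.~J. Berkowitz. On computing the determinant in small parallel
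  time using a small number of processors. \emph{Inform. Process. Lett.},
  18:147--150, 1984.

\bibitem{BH} A.~Bj\"orklund and T.~Husfeldt. Shortest two disjoint paths in
  polynomial time. \emph{SIAM J. Comput.}, 48:1698--1710, 2019.

\bibitem{BHK} A.~Bj\"orklund, T.~Husfeldt, and P.~Kaski. The shortest even
  cycle problem is tractable. In \emph{Proc. STOC}, 2022.

\bibitem{CRSS} A.~R. Calderbank, E.~M. Rains, P.~W. Shor, and N.~J.~A. Sloane.
  Quantum error correction and orthogonal geometry. \emph{Phys. Rev. Lett.},
  78:405--408, 1997.

\bibitem{Crow} R.~Crowston, G.~Gutin, M.~Jones, V.~Raman, S.~Saurabh, and
  A.~Yeo. Fixed-parameter tractability of satisfying beyond the number of
  variables. \emph{Algorithmica}, 68:739--757, 2014.

\bibitem{CX} R.~Curticapean and M.~Xia. Parameterizing the permanent: genus,
  apices, minors, evaluation mod $2^k$. In \emph{Proc. FOCS}, 2015.

\bibitem{Edm} J.~Edmonds. Matroid intersection. \emph{Ann. Discrete Math.},
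  4:39--49, 1979.

\bibitem{EGI} K.~Efremenko, M.~Garl\'ik, and D.~Itsykson. Lower bounds for
  regular resolution over parities. In \emph{Proc. STOC}, 2024.

\bibitem{Filmus} Y.~Filmus, E.~A. Hirsch, S.~Kurz, F.~Ihringer, A.~Riazanov,
  A.~Smal, and M.~Vinyals. Irreducible subcube partitions. \emph{Electron. J.
  Combin.}, 30(3), 2023.

\bibitem{FKS} H.~Fleischner, O.~Kullmann, and S.~Szeider. Polynomial-time
  recognition of minimal unsatisfiable formulas with fixed clause-variable
  difference. \emph{Theoret. Comput. Sci.}, 289:503--516, 2002.

\bibitem{IS} D.~Itsykson and D.~Sokolov. Resolution over linear equations
  modulo two. \emph{Ann. Pure Appl. Logic}, 171(1), 2020.

\bibitem{Jae} F.~Jaeger. Flows and generalized coloring theorems in graphs.
  \emph{J. Combin. Theory Ser. B}, 26:205--216, 1979.

\bibitem{Kou} I.~Koutis. Faster algebraic algorithms for path and packing
  problems. In \emph{Proc. ICALP}, 2008.

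\bibitem{Ku00} O.~Kullmann. An application of matroid theory to the SAT
  problem. In \emph{Proc. IEEE Conference on Computational Complexity}, 2000.

\bibitem{KZ} O.~Kullmann and X.~Zhao. On variables with few occurrences in
  conjunctive normal forms. arXiv:1010.5756, 2010.

\bibitem{KZlong} O.~Kullmann and X.~Zhao. Bounds for variables with few
  occurrences in conjunctive normal forms. arXiv:1408.0629, 2014.

\bibitem{MSZ} J.~Madathil, S.~Saurabh, and M.~Zehavi. Fixed-parameter
  tractable algorithm and polynomial kernel for Max-Cut above spanning tree.
  \emph{Theory Comput. Syst.}, 64:62--100, 2020.

\bibitem{McC} W.~McCuaig. P\'olya's permanent problem. \emph{Electron. J.
  Combin.}, 11:R79, 2004.

\bibitem{Ned} J.~Nederlof. Finding large set covers faster via the
  representation method. In \emph{Proc. ESA}, 2016.

\bibitem{Rado} R.~Rado. A theorem on independence relations. \emph{Quart. J.
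  Math.}, 13:83--89, 1942.

\bibitem{RST} N.~Robertson, P.~D. Seymour, and R.~Thomas. Permanents, Pfaffian
  orientations, and even directed circuits. \emph{Ann. of Math.},
  150:929--975, 1999.

\bibitem{Schw} J.~T. Schwartz. Fast probabilistic algorithms for verification
  of polynomial identities. \emph{J. ACM}, 27:701--717, 1980.

\bibitem{Sey} P.~D. Seymour. On the two-colouring of hypergraphs.
  \emph{Quart. J. Math.}, 25:303--312, 1974.

\bibitem{Szegedy} B.~Szegedy. Coverings of abelian groups and vector spaces.
  arXiv:math/0411244, 2004.

\bibitem{Sz} S.~Szeider. Minimal unsatisfiable formulas with bounded
  clause-variable difference are fixed-parameter tractable. \emph{J. Comput.
  System Sci.}, 69:656--674, 2004.

\bibitem{Tay} D.~E. Taylor. \emph{The Geometry of the Classical Groups}.
  Heldermann, 1992.

\bibitem{Tutte} W.~T. Tutte. A contribution to the theory of chromatic
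  polynomials. \emph{Canad. J. Math.}, 6:80--91, 1954.

\bibitem{Val} L.~G. Valiant. The complexity of computing the permanent.
  \emph{Theoret. Comput. Sci.}, 8:189--201, 1979.

\bibitem{Wil} R.~Williams. Finding paths of length $k$ in $O^*(2^k)$ time.
  \emph{Inform. Process. Lett.}, 109:315--318, 2009.

\end{thebibliography}

\end{document}
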